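# Windowed Anchors Make Monte Carlo CFR⁺ Converge in the Last Iterate to Exact Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo counterfactual regret minimization (MCCFR) converges on average, but its current strategy can stall at a noise floor. RT-MCCFR⁺ (Anonymous, 2026) lowers this floor in experiments by pulling each information set toward a windowed average of its own play. Its guarantee covers a 2×2 game with a frozen anchor and a strong pull, and the limit is a regularized fixed point.

We prove that a moving anchor removes the floor. When each information set averages over windows of $\sqrt t$ touches, the raw last iterate converges almost surely to the Nash equilibrium set of every two-player zero-sum game with perfect recall. This holds under external and outcome sampling, for every anchor strength, with no perturbation, learning rate or restart. Regret against arbitrary opponents remains $\tilde O(\sqrt T)$.

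With a lower bound imposed on the regret norms, we also obtain polynomial rates in all games, and squared distance $\tilde O(t^{-1/2})$ when equilibria have full reach. For this variant the window length has a sharp threshold. Among windows $t^\beta$ with $\beta\le1/2$, convergence holds in all games exactly when $\beta>1/4$.

## 1 Introduction

Counterfactual regret minimization (CFR) solves an extensive-form game by running a small regret minimizer at each information set (Zinkevich et al., 2007). Its Monte Carlo versions update only a sampled part of the tree (Lanctot et al., 2009). With regret matching plus (RM⁺; Tammelin, 2014) as the local rule, each update has a closed form and needs no learning rate. The guarantee, however, concerns the average strategy, which is of little help to an agent that acts with its current one.

Anonymous (2026) proposed RT-MCCFR⁺ for such agents. It subtracts $\mu(x_I-r_I)$ from the sampled values at information set $I$, where $x_I$ is the current strategy and the *anchor* $r_I$ averages a recent window of play. They prove a $T^{-1/2}$ mean-square bound for a 2×2 game, assuming a fixed anchor, a large $\mu$, an interior fixed point and a variance floor. Their experiments use a moving anchor on trees. With a fixed window, they resolve no further improvement of the anchor at the largest budgets. Does a windowed anchor merely lower the noise floor, or can it remove it?

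A natural approach is to solve a strongly monotone game in each window and then analyze the sequence of anchors. It meets three obstacles. The penalty is local and weighted by policy-dependent visit probabilities, so strong monotonicity is not available. The implicit step sizes of RM⁺ can differ without bound across the tree and need not vanish. Finally, without perturbation some information sets may stop being visited.

We use a different property of the anchor. Because it is an *average*, the penalty telescopes against every comparator and leaves a negative term $-\frac\mu2\|x_I-r_I\|^2$ in the regret at each touch. This holds pathwise, whatever the visit pattern. No regularized game appears in the proofs.

We make three contributions.

1. **Exact convergence on every tree.** With locally counted windows of length $\sqrt t$, the raw iterate and the anchor converge almost surely to the equilibrium set (Theorem 4.1). The $\tilde O(T^{-1/2})$ guarantee for the average is preserved (Proposition 4.3).
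2. **Anytime rates.** With a floor on the regret norms, the error is bounded by a power of $\sqrt t/L_t^2$, where $L_t$ is the window length. The exponent does not depend on the size or depth of the game (Theorem 4.2).
3. **A sharp threshold.** Windows of length $O(t^{1/4})$, including all fixed windows, almost surely fail on matching pennies (Theorem 5.1).

## 2 Related Work

**Regret matching.** With exact feedback, last-iterate convergence in matrix games is known for smoothed, extragradient and alternating predictive variants of RM⁺ (Cai et al., 2025; Nguyen et al., 2026; Li & Huang, 2026). Zhang et al. (2025) and Sullins & Kash (2026) treat trees that have a full-reach equilibrium. We borrow the weighting of information sets by equilibrium reach from these works. Our potential for the regret vector is the Cauchy–Schwarz deficit used by Nguyen et al. and by Li & Huang. Keeping the regret norm away from zero goes back to Farina et al. (2023).

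**Moving anchors.** Regularization toward a moving reference appears in Perolat et al. (2021), Sokota et al. (2023) and Abe et al. (2024). Meng et al. (2025) and Ren et al. (2025) combine it with CFR under exact feedback. Savcı (2026) proves local convergence for a running-average reference. Masaka et al. (2025) refresh a reference on a per-information-set visit clock, as we do, and leave open how to integrate perturbation with CFR for better last-iterate convergence under sampling. In continuous time, penalizing the gap between a strategy and a filtered copy of it is a known source of damping (Shamma & Arslan, 2005; Gao & Pavel, 2021; Abdelraouf et al., 2025). Lemma A.2 is a discrete, asynchronous form of that idea.

**Sampling.** Muthukumar et al. (2020) show that sampling prevents convergence for a class of mean-based no-regret learners. Fiegel et al. (2026) obtain an anytime $\tilde O(t^{-1/4})$ last-iterate rate on trees with bandit feedback. Their log-barrier method anneals its step size and regularizer and updates the whole tree in every round. Their rate is better than our general rate and needs no condition number. Our results concern the local MCCFR update, with a constant anchor strength and $\tilde O(\sqrt T)$ regret. We know of no published theorem giving exact last-iterate convergence of sampled regret matching on general trees.

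## 3 Preliminaries

**Extensive-form games.** Fix a finite two-player zero-sum game with perfect recall and positive chance probabilities. Let $\mathcal I$ contain the information sets of both players. A profile $x$ assigns $x_I\in\Delta(A_I)$ to each $I$. Write $\pi_I(x)$ for the probability that the owner's own actions lead to $I$, and $v_I(x)$ for the counterfactual value vector.

The *sequence form* of $x$ is $(\pi_I(x)x_I)_I$. We write $|x-y|$ for the $\ell_1$ distance between sequence forms and $\|\cdot\|$ for the Euclidean norm. Averages of whole profiles are taken in sequence form.

Let $B(y,x)=u_1(y_1,x_2)+u_2(x_1,y_2)$, where $u_i$ is expected payoff. The CFR decomposition (Zinkevich et al., 2007; Farina et al., 2019) is

$$B(y,x)=\sum_I\pi_I(y)\,\langle v_I(x),\,y_I-x_I\rangle. \tag{1}$$

The function $B$ is affine in each sequence form, and $B(y,x)=-B(x,y)$. The NashConv $\mathrm{expl}(x)=\max_yB(y,x)$ is Lipschitz in $|\cdot|$. Its zero set is the compact equilibrium set $\mathcal N$, and $B(y,x)\ge0$ whenever $y\in\mathcal N$.

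In sequence form, $\mathcal N$ is cut out of a polytope by the inequalities $B(y,\cdot)\le0$ for pure $y$. Hoffman's (1952) bound therefore gives a constant $\kappa$ with

$$\min_{y\in\mathcal N}|x-y|\le\kappa\,\mathrm{expl}(x)\qquad\text{for all }x. \tag{2}$$

**Sampling.** Iteration $t$ runs one traversal per player, both with profile $x^t$. We say $I$ is *touched*, and set $\chi_I^t=1$, if either traversal enters it. The vector $\hat u_I^t$ is the sampled counterfactual value if the owner's traversal enters $I$, and zero otherwise. Let $\mathcal F_t$ be the history before iteration $t$. We use only the following properties, for constants $U$ and $p>0$:

- **(S1)** $\|\hat u_I^t\|\le U\chi_I^t$ and $\mathbb E[\hat u_I^t\mid\mathcal F_t]=v_I(x^t)$.
- **(S2)** $\Pr(\chi_I^t=1\mid\mathcal F_t)\ge p\,\pi_I(x^t)$.

External sampling satisfies (S1), as does outcome sampling with constant traverser exploration (Lanctot et al., 2009). For (S2), fix a history $h\in I$. The *other* player's traversal samples the owner's actions from $x^t$, and follows each of its own actions with probability bounded below. It therefore enters $h$ with probability at least a constant times $\pi_I(x^t)$.

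## 4 Method

**Algorithm 1: RT-MCCFR⁺ with local windows**

> **Input:** strength $\mu>0$ and nondecreasing positive integers $L_1,L_2,\dots$
>
> At each $I$, set $\theta_I=0$, let $r_I$ be uniform, and open an empty window.
>
> For $t=1,2,\dots$, play $x_I=\theta_I/\|\theta_I\|_1$ (uniform if $\theta_I=0$) and run both traversals. Then, once at each touched $I$:
>
> 1. Set $\tilde u_I=\hat u_I-\mu(x_I-r_I)$.
> 2. Set $g_I=\tilde u_I-\langle\tilde u_I,x_I\rangle\mathbf 1$ and $\theta_I\leftarrow[\theta_I+g_I]^+$.
> 3. Record the played $x_I$ in the window. If the window now has $L_t$ entries, set $r_I$ to their mean and empty it.

A window is stored as a running sum and a counter.

**Changes from the original.** Windows grow, and each information set counts its own touches, which makes the penalty telescope. The penalty also acts when only the opponent's traversal enters $I$. This gives (S2) without entering more nodes and lets us drop the perturbation. Finally, the players update simultaneously.

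**Convergence of the last iterate.**

**Theorem 4.1 (Exact convergence).** *Assume (S1) and (S2). In every game and for every $\mu>0$, Algorithm 1 with $L_t=\lceil\sqrt t\rceil$ satisfies*

$$\mathrm{expl}(x^t)\to0\quad\text{and}\quad\mathrm{expl}(r^t)\to0\qquad\text{almost surely.}$$

No uniqueness, interiority or variance condition is needed. The proof first finds a recent time at which the whole state is near one equilibrium, and shows that the anchors then stay near it. The raw iterate is harder, since an information set with a small regret norm can move quickly. We show that attempts to leave the anchor increase that norm, which limits their number enough to rule out large excursions.

**Rates.** The *floored variant* starts from $\theta_I=\mathbf 1/\sqrt{|A_I|}$. After iteration $t$ it multiplies each $\theta_I$ by $\max\{1,\sqrt{t+1}/\|\theta_I\|\}$. This does not change the current strategy, so it can be deferred until the next touch. For $L_t=\lceil t^\beta\rceil$ and $\delta\in(0,1)$, define

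$$\omega_t=t^{1/2-2\beta},\qquad\Lambda_t=\log(3t/\delta).$$

**Theorem 4.2 (Anytime rates).** *Assume (S1) and (S2), and run the floored variant with $\mu>0$ and $\beta\in(1/4,1/2]$. With probability at least $1-\delta$, the following hold for all $t$.*

*(a) In every game, $\mathrm{expl}(x^t)\le C(\omega_t\Lambda_t)^{1/10}$.*

*(b) If $\pi_I(y)>0$ for all $y\in\mathcal N$ and all $I$, then $\mathrm{expl}(x^t)\le C(\omega_t\Lambda_t)^{1/2}$.*

*The constant $C$ depends only on the game, $U$, $p$, $\mu$ and $\beta$.*

At $\beta=1/2$ the rates are $\tilde O(t^{-1/20})$ and $\tilde O(t^{-1/4})$. By (2), part (b) gives squared distance $\tilde O(t^{-1/2})$ to the equilibrium set. This is the exponent that Anonymous (2026) obtains for a frozen anchor.

The full-reach condition in (b) holds in all matrix games. It also holds on every tree under a fixed perturbation, with the perturbed equilibria as the target (Remark A.5).

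**Proposition 4.3 (Regret).** *Let a player use either variant with $\beta\in[0,1/2]$ against an arbitrary adaptive opponent, with estimates satisfying (S1). With probability at least $1-\delta$, its regret is at most $C\sqrt{T\Lambda_T}$ for all $T$. In self-play, the average profile has NashConv $O(\sqrt{\Lambda_T/T})$.*

## 5 The Window Threshold

A heuristic explains $\omega_t$. An iterate circling an equilibrium at distance $a$ moves about $a/\sqrt t$ per step, so its anchor lags by $L_ta/\sqrt t$. The penalty removes energy $L_t^2a^2/t$ per step, while sampling adds $1/\sqrt t$. These balance at $a^2\approx\sqrt t/L_t^2$, which vanishes only if $L_t$ outgrows $t^{1/4}$. The next theorem proves that this obstruction is real.

**Theorem 5.1 (Short windows fail).** *Run either variant on matching pennies under external sampling, with any $\mu>0$ and any nondecreasing $L_t=O(t^{1/4})$. Then $\Pr(\mathrm{expl}(x^t)\to0)=0$.*

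Letting $\delta\to0$ in Theorem 4.2(a) gives the other half of the threshold.

**Corollary 5.2.** *For $\beta\in[0,1/2]$, the floored variant under external sampling converges almost surely to $\mathcal N$ in every game if and only if $\beta>1/4$.*

The fixed-window plateau reported by Anonymous (2026, §B.9) is consistent with this result.

## 6 Conclusion

A growing windowed anchor gives sampled RM⁺ exact last-iterate convergence on all zero-sum trees while preserving its regret exponent. Our theorems concern simultaneous updates and convergence to the equilibrium set, rather than to one point of it. The pointwise rates use the norm floor and depend on $\kappa$. We do not claim that the exponent $1/10$ is tight, and whether Theorem 4.2(b) holds without full reach remains open.

## References

- Abdelraouf, Piliouras and Shamma (2025). Passivity, no-regret, and convergent learning in contractive games. arXiv:2503.22850.
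- Abe, Ariu, Sakamoto and Iwasaki (2024). Adaptively perturbed mirror descent for learning in games. *ICML*.
- Anonymous (2026). Improving last-iterate convergence in Monte Carlo counterfactual regret minimization. Submitted to ICLR 2027.
- Cai, Farina, Grand-Clément, Kroer, Lee, Luo and Zheng (2025). Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*.
- Farina, Grand-Clément, Kroer, Lee and Luo (2023). Regret matching⁺: (In)stability and fast convergence in games. arXiv:2305.14709.
- Farina, Kroer and Sandholm (2019). Online convex optimization for sequential decision processes and extensive-form games. *AAAI*.
- Fiegel, Ménard, Kozuno, Valko and Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
- Gao and Pavel (2021). On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Trans. Automatic Control*.
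- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Lanctot, Waugh, Zinkevich and Bowling (2009). Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*.
- Li and Huang (2026). Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162.
- Masaka, Sakamoto, Abe, Ariu, Sandholm and Iwasaki (2025). On the power of perturbation under sampling in solving extensive-form games. arXiv:2501.16600.
- Meng et al. (2025). Efficient last-iterate convergence in solving extensive-form games. *NeurIPS*.
- Muthukumar, Phade and Sahai (2020). On the impossibility of convergence of mixed strategies with no regret learning. arXiv:2012.02125.
- Nguyen, Anagnostides, Zhang and Sandholm (2026). On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Perolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games. *ICML*.
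- Ren et al. (2025). Efficient last-iterate convergence in regret minimization via adaptive reward transformation. arXiv:2509.13653.
- Savcı (2026). GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688.
- Shamma and Arslan (2005). Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Trans. Automatic Control*.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
- Sullins and Kash (2026). IR-PRM⁺ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016.
- Tammelin (2014). Solving large imperfect information games using CFR⁺. arXiv:1407.5042.
- Zhang, Anagnostides and Sandholm (2025). Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.
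- Zinkevich, Johanson, Bowling and Piccione (2007). Regret minimization in games with incomplete information. *NeurIPS*.

## A Proofs of the Convergence Results

### A.1 Notation

Throughout Appendix A, $L_k=\lceil k^\beta\rceil$ with $\beta\le1/2$. Constants hidden in $\lesssim$ and $\asymp$ depend only on the game, $U$, $p$, $\mu$ and $\beta$. Time intervals consist of integers. State variables with superscript $k$ are taken at the start of iteration $k$, and $g_I^k=0$ if $I$ is not touched. Fix $G\ge1$ with $\|g_I^k\|\le G$. Put

$$\rho_I^k=\|\theta_I^k\|,\qquad e_I^k=\|x_I^k-r_I^k\|,\qquad D_I(J)=\sum_{k\in J}\chi_I^k(e_I^k)^2.$$

For $\mathcal S\subseteq\mathcal I$, let

$$d_{\mathcal S}(x,y)=\sum_{I\in\mathcal S}\pi_I(y)\|x_I-y_I\|^2,\qquad d=d_{\mathcal I}.$$

**The buffer.** At time $k$, list the strategies recorded in the open window of $I$. Pad the list with copies of $r_I^k$ to length $L_k$, and call its entries $b_1,\dots,b_{L_k}$. At least one entry is padding. Define

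$$w_I^k=\frac1{L_k}\sum_j\|b_j-r_I^k\|^2,\qquad f_I^k=(e_I^k)^2+w_I^k\le4.$$

Thus $L_kw_I^k$ is the sum of $(e_I^l)^2$ over the earlier touches $l$ in the open window.

**The energy.** For a comparator profile $y$, define

$$V_I^k=\|y_I\|\rho_I^k-\langle\theta_I^k,y_I\rangle,\qquad Q_I^k=\frac\mu2\sum_j\|b_j-y_I\|^2,\qquad\Psi^k(y)=\sum_I\pi_I(y)(V_I^k+Q_I^k).$$

When a reference time $t$ is fixed, abbreviate $W=\sqrt t$, $L=L_t$, $\Lambda=\Lambda_t$ and $\omega=\omega_t$. Then $L\le2W$, $\omega t\asymp W^3/L^2$ and $\omega t\ge W$. Also $L_k\asymp L$ on $[t/2,t]$.

### A.2 Four lemmas

**Lemma A.1 (Geometry).** *For all profiles $x,y$,*

$$|x-y|\lesssim\sum_I\min\{\pi_I(x),\pi_I(y)\}\|x_I-y_I\|,\qquad\pi_I(y)\|x_I-y_I\|\le2|x-y|.$$

*In particular, $|x-y|^2\lesssim d(x,y)\lesssim|x-y|$. Moreover,*

$$V_I^k\asymp\rho_I^k\|x_I^k-y_I\|^2,\qquad V_I^k\le\rho_I^k,\qquad Q_I^k\lesssim L_k\big(\|x_I^k-y_I\|^2+f_I^k\big). \tag{3}$$

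*Proof.* Let $\Delta_I=\|\pi_I(x)x_I-\pi_I(y)y_I\|_1$. Then

$$|\pi_I(x)-\pi_I(y)|\le\Delta_I\le|\pi_I(x)-\pi_I(y)|+\min\{\pi_I(x),\pi_I(y)\}\|x_I-y_I\|_1.$$

The difference of reaches is zero at a player's first decision. Otherwise it is at most $\Delta_{I'}$, where $I'$ is the player's preceding information set. Induction down the tree proves the first bound. The second follows from $\pi_I(y)(x_I-y_I)=(\pi_I(y)-\pi_I(x))x_I+(\pi_I(x)x_I-\pi_I(y)y_I)$.

Next,

$$V_I^k=\tfrac12\|y_I\|\rho_I^k\,\Big\|\frac{x_I^k}{\|x_I^k\|}-\frac{y_I}{\|y_I\|}\Big\|^2,$$

and normalization is bi-Lipschitz on the simplex. The other two bounds follow from nonnegativity of $\theta_I^k$ and the triangle inequality. ∎

**Lemma A.2 (Energy inequality).** *Drop the index $I$. In either variant, $\theta^{k+1}\ge\theta^k+g^k$ coordinatewise and $0\le(\rho^{k+1})^2-(\rho^k)^2\le G^2$. Without the floor,*

$$\|\theta^{k+1}-\theta^k\|^2\le(\rho^{k+1})^2-(\rho^k)^2. \tag{4}$$

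*In either variant and for every comparator, $E^k=V^k+Q^k$ satisfies*

$$E^{k+1}-E^k+\langle\hat u^k,y-x^k\rangle+\tfrac\mu2\chi^k(e^k)^2\le\rho^{k+1}-\rho^k+\mu(L_{k+1}-L_k). \tag{5}$$

*Proof.* Let $\theta'=[\theta+g]^+$. Since $\langle\theta,g\rangle=0$, we have $\|\theta'\|^2\le\|\theta\|^2+G^2$. Since $\theta'-\theta\ge g$ and $\theta\ge0$, we have $\langle\theta'-\theta,\theta\rangle\ge0$, which gives (4). Rescaling only increases coordinates, and when it acts the new squared norm is $k+1\le(\rho^k)^2+G^2$. This proves the first claims.

They imply $V^{k+1}-V^k\le\rho^{k+1}-\rho^k-\langle g,y\rangle$. By the definition of $g$,

$$\langle g,y\rangle=\langle\hat u,y-x\rangle+\tfrac\mu2\chi e^2+\tfrac\mu2\chi\big(\|x-y\|^2-\|r-y\|^2\big). \tag{6}$$

A touch overwrites one copy of $r$ in the buffer by $x$, changing $Q$ by exactly the last term of (6). A refresh replaces all entries by their mean, which cannot increase $Q$. Each new padding entry adds at most $\mu$. Adding the changes in $V$ and $Q$ gives (5). ∎

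In particular, $\rho_I^k\le G\sqrt k$, $\rho_I^{s'}-\rho_I^s\le G\sqrt{s'-s}$ and $0\le\Psi^k\lesssim\sqrt k$.

**Lemma A.3 (Concentration).** *There is an event $\mathcal G_\delta$ of probability at least $1-\delta$ on which the following hold for all $t$, all intervals $J\subseteq[1,t]$, all $I$ and all $y_I$:*

$$\Big|\sum_{k\in J}\langle\hat u_I^k-v_I(x^k),y_I-x_I^k\rangle\Big|\lesssim\sqrt{\Lambda_t\Big(1+\sum_{k\in J}\|x_I^k-y_I\|^2\Big)}, \tag{7}$$

$$\sum_{k\in J}\pi_I(x^k)h^k\lesssim\sum_{k\in J}\chi_I^kh^k+\Lambda_t. \tag{8}$$

*In (8), $h^k$ is any one of the three sequences $1$, $(e_I^k)^2$ and $f_I^k$.*

*Proof.* Fix $t,J,I,y_I$. Let $N$ be the martingale sum in (7), and $S$ the sum of squares. Each increment of $N$ is at most a constant times the predictable quantity $\|x_I^k-y_I\|$ in absolute value. Hoeffding's lemma gives $\mathbb E\exp(aN-Ca^2S)\le1$ for all real $a$.

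Apply Markov's inequality with $a=\pm\sqrt{\ell/2^j}$ for $0\le j\le\log_2(3t)$, then choose $j$ with $2^j\le1+S<2^{j+1}$. Outside an event of probability $O(te^{-\ell})$, this gives $|N|\lesssim\sqrt{\ell(1+S)}$. It suffices to treat $y_I$ in a $1/t$-net, since such a displacement changes $N$ and $S$ by $O(1)$.

For (8), note that $h^k\in[0,4]$ is predictable and $e^{-z}\le1-z/2$ on $[0,1]$. By (S2),

$$\mathbb E\exp\sum_{k\in J}\big(p\,\pi_I(x^k)h^k/8-\chi_I^kh^k/4\big)\le1.$$

Apply Markov's inequality again. There are polynomially many events for each $t$, so $\ell=C\Lambda_t$ permits a union bound over all $t$. ∎

Multiply (5) by $\pi_I(y)$ and sum, using (1) and (7). On $\mathcal G_\delta$, for every $J=[s,s')$ with $s<s'\le t$ and every profile $y$,

$$\Psi^{s'}(y)+\sum_{k\in J}B(y,x^k)+\frac\mu2\sum_I\pi_I(y)D_I(J)\le\Psi^s(y)+\mathrm{Err}, \tag{9}$$

where

$$\mathrm{Err}\lesssim\sum_I(\rho_I^{s'}-\rho_I^s)+(L_{s'}-L_s)+\sqrt{\Lambda_t\Big(1+\sum_{k\in J}d(x^k,y)\Big)}\lesssim\sqrt{\Lambda_t|J|}. \tag{10}$$

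Because (7) is uniform, the comparator may depend on the entire trajectory.

*Proof of Proposition 4.3.* Perform the same summation over one player's information sets and $J=[1,T]$. That player's part of (1) is its instantaneous regret, and the proof of (7) uses only (S1). In self-play, the two regrets sum to $T$ times the NashConv of the average. ∎

**Lemma A.4 (A time near equilibrium).** *Work on $\mathcal G_\delta$, in either variant. Let $J\subseteq[t/2,t)$ be an interval of length $M\in[W,t/\Lambda]$, and put $\eta=(\omega t/M)^{1/4}$. There are $s\in J$ and $y\in\mathcal N$ with*

$$\Psi^s(y)\lesssim W\eta,\qquad d(r^s,y)\lesssim\eta.$$

*Proof.* The claim is trivial for $\eta\ge1/2$, so assume otherwise. Note that $W/M\le\eta^4$ and $\Lambda\le W$. Write $\operatorname{av}$ for the average over $k\in J$, and set $\pi_I^k=\pi_I(x^k)$, $\bar\pi_I=\operatorname{av}\pi_I^k$ and $D_I=D_I(J)$.

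*Step 1 (dissipation).* Use the average profile $\bar x$ on $J$ as the comparator in (9). It satisfies $\pi_I(\bar x)=\bar\pi_I$ and $\sum_kB(\bar x,x^k)=MB(\bar x,\bar x)=0$. Since $\mathrm{Err}\lesssim W$,

$$\bar\pi_I(D_I+L+\Lambda)\lesssim W. \tag{11}$$

*Step 2 (distance to the anchor).* A touch $l\in J$ contributes $O((e_I^l)^2/L)$ to $w_I$ at no more than $L$ later touches in $J$. Touches before $J$ together contribute at most $2$, at no more than $L$ touches. Hence $\sum_{k\in J}\chi_I^kf_I^k\lesssim D_I+L$, and (8) gives

$$\operatorname{av}(\pi_I^kf_I^k)\lesssim(D_I+L+\Lambda)/M.$$

By Cauchy–Schwarz and (11),

$$\operatorname{av}\big(\pi_I^k\sqrt{f_I^k}\big)\le\sqrt{\bar\pi_I\operatorname{av}(\pi_I^kf_I^k)}\lesssim\sqrt{W/M}\le\eta. \tag{12}$$

*Step 3 (anchor movement).* Put $n=\lceil W/\eta\rceil\le M$. Partition $J$ into blocks $P$ with lengths between $n$ and $2n$, and let $P(k)$ contain $k$. Define $z_I(P)=\sum_{k\in P}\|r_I^{k+1}-r_I^k\|$.

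A block contains $O(n/L)$ refreshes of $I$. By Jensen's inequality, the squared jump at a refresh is at most the mean of $(e_I^l)^2$ over its window. Only the first such window can begin before $J$. Therefore

$$\sum_Pz_I(P)^2\lesssim\frac nL\Big(1+\frac{D_I}L\Big).$$

Cauchy–Schwarz and (11) now give

$$\operatorname{av}\big(\pi_I^kz_I(P(k))\big)\le\Big(\bar\pi_I\frac{2n}M\sum_Pz_I(P)^2\Big)^{1/2}\lesssim\Big(\frac{n^2W}{ML^2}\Big)^{1/2}\lesssim\eta. \tag{13}$$

*Step 4 (NashConv).* Let $r^P$ be the anchor profile at the start of $P$, and $\bar x^P$ the average profile on $P$. For $k\in P$ we have $\|x_I^k-r_I^P\|\le e_I^k+z_I(P)$. Lemma A.1, (12) and (13) give $\operatorname{av}|x^k-r^{P(k)}|\lesssim\eta$. By convexity and the triangle inequality, $\operatorname{av}|x^k-\bar x^{P(k)}|\lesssim\eta$.

Applying (9) on $P$ and maximizing over $y$ gives $\mathrm{expl}(\bar x^P)\lesssim W/n\le\eta$. Thus $\operatorname{av}\mathrm{expl}(x^k)\lesssim\eta$.

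*Step 5 (selection).* By Step 4 and (12), some $s\in J$ satisfies $\mathrm{expl}(x^s)+\sum_I\pi_I^sf_I^s\lesssim\eta$. Use (2) to choose $y\in\mathcal N$ with $|x^s-y|\lesssim\eta$. Then $d(x^s,y)\lesssim\eta$ and $\pi_I(y)\le\pi_I^s+O(\eta)$, so $\sum_I\pi_I(y)f_I^s\lesssim\eta$. The claims follow from (3) and the triangle inequality. ∎

### A.3 Proof of Theorem 4.1

**Step 1 (the anchors).** Almost surely, $\mathcal G_{1/m}$ holds for some integer $m\ge2$. For large $t$, apply Lemma A.4 to $[t-2M,t-M)$ with $M=\lceil t^{3/4}\rceil$. It gives a time $s$ and an equilibrium $y^t$, with $\eta\lesssim t^{-1/16}$. Since $B(y^t,\cdot)\ge0$, (9) yields

$$\max_{s\le k\le t}\Psi^k(y^t)\lesssim W\eta+\sqrt{\Lambda M}=o(W).$$

Each anchor $r_I^k$ in this range either equals $r_I^s$ or was created by a later refresh. Immediately after that refresh, $Q_I\gtrsim W\|r_I^k-y_I^t\|^2$. Hence

$$\max_{t-t^{3/4}\le k\le t}d(r^k,y^t)\to0. \tag{14}$$

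In particular, $\mathrm{expl}(r^t)\to0$.

**Step 2 (a restoring drift).** Fix $y\in\mathcal N$, $\mathcal S\subseteq\mathcal I$ and $\varepsilon>0$. For a tolerance $\zeta>0$ chosen below, call time $k$ *active* if

$$d(r^k,y)+d_{\mathcal I\setminus\mathcal S}(x^k,y)\le\zeta\qquad\text{and}\qquad d_{\mathcal S}(x^k,y)\ge\varepsilon. \tag{15}$$

Define

$$Z^k=\sum_{I\in\mathcal S}\pi_I(y)\langle\theta_I^{k+1}-\theta_I^k,y_I\rangle\ \ge\ \sum_{I\in\mathcal S}\pi_I(y)\langle g_I^k,y_I\rangle.$$

We have $|\langle g_I^k,y_I\rangle|\lesssim\|x_I^k-y_I\|$. At an active time, extending the last sum to all of $\mathcal I$ therefore changes it by $O(\sqrt\zeta)$. Use (6), (1), $B(y,x^k)\ge0$ and (S2) to obtain

$$\mathbb E[Z^k\mid\mathcal F_k]\ge\frac{\mu p}2\sum_I\pi_I(y)\pi_I(x^k)\|x_I^k-y_I\|^2-\frac{\mu\zeta}2-O(\sqrt\zeta).$$

By Lemma A.1, the sum is $\gtrsim|x^k-y|^2\gtrsim d(x^k,y)^2\ge\varepsilon^2$. We can thus choose $\zeta,c>0$, depending on $\varepsilon$ but not on $y$ or $\mathcal S$, so that $\mathbb E[Z^k\mid\mathcal F_k]\ge2c$ at every active time.

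**Step 3 (counting active times).** The active times $k_1<k_2<\cdots$ are stopping times, and the $Z^k$ are bounded. Apply Azuma's inequality and Borel–Cantelli in the index $j$, setting martingale increments to zero when $k_j=\infty$. Almost surely, the centered sum over $m\le j\le n$ is $O(\sqrt{(n-m+1)\log(n+1)})$, uniformly in $m\le n$. Hence there is a finite random $K$ such that

$$\sum_{j=m}^nZ^{k_j}\ge c(n-m+1)-K\log(n+1)\qquad\text{whenever }k_n<\infty. \tag{16}$$

Let $N_t$ count the active times before $t$, and put $\rho_{\mathcal S}^t=\sum_{I\in\mathcal S}\rho_I^t$. By (4) and Cauchy–Schwarz, $\sum_{j\le N_t}Z^{k_j}\le\sqrt{N_t}\,\rho_{\mathcal S}^t$. Together with (16), this gives a finite $K'$ with

$$N_t\le K'(1+\rho_{\mathcal S}^t)^2. \tag{17}$$

Fix an outcome on which (14) holds, and on which (16) and (17) hold for every $\mathcal S$, every rational $\varepsilon$ and every $y$ in a countable dense subset of $\mathcal N$. Such outcomes have probability one.

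**Step 4 (choosing a scale).** Suppose $\mathrm{expl}(x^t)\not\to0$. Pass to a subsequence on which:

- $x^t\to x^\infty\notin\mathcal N$ and $y^t\to y^\infty\in\mathcal N$;
- every ratio $(1+\rho_I^t)/(1+\rho_{I'}^t)$ converges in $[0,\infty]$.

All limits below are along this subsequence.

Some $I$ has $d_{\{I\}}(x^\infty,y^\infty)>0$. Among these, choose $I_0$ for which $1+\rho_I^t$ has the largest order of growth. Set

$$a=d_{\{I_0\}}(x^\infty,y^\infty),\qquad R=1+\rho_{I_0}^t,\qquad\mathcal S=\{I:\rho_I^t=O(R)\}.$$

Then $\rho_{\mathcal S}^t\le AR$ for some constant $A\ge1$, and $d_{\mathcal I\setminus\mathcal S}(x^\infty,y^\infty)=0$.

Let $c_0,C_0$ be the lower and upper constants in the first relation of (3). Choose a positive rational $\varepsilon<\min\{a/2,\ c_0a/(4C_0A)\}$. Take $\zeta,c$ from Step 2, and put $H=2A/c+2$.

Consider $k\in[t-HR,t]$. Since $R\lesssim\sqrt t$, (14) gives $d(r^k,y^\infty)\to0$ uniformly. For $I\notin\mathcal S$ we have $\|\theta_I^k-\theta_I^t\|\le GHR=o(\rho_I^t)$, so $x_I^k\to x_I^\infty$ uniformly. Choose $y$ in the dense set sufficiently close to $y^\infty$. For all large $t$:

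- the first condition in (15) holds throughout $[t-HR,t]$;
- $d_{\{I_0\}}(x^t,y)\ge a/2$, so $t$ is active.

There are thus infinitely many active times. By (17), $R\to\infty$ and $\log(N_t+1)=O(\log R)$.

**Step 5 (excluding the excursion).** Put $\Phi^k=\sum_{I\in\mathcal S}\pi_I(y)V_I^k$, so that $0\le\Phi^k\le AR$ for $k\le t$. Let $[s,t]$ be the maximal run of active times ending at $t$. By the definition of $V$ and (16),

$$\Phi^t\le\Phi^s+|\mathcal I|G\sqrt{t-s}-\sum_{k=s}^{t-1}Z^k\le\Phi^s-\frac c2(t-s)+o(R). \tag{18}$$

For large $t$, this forces $s-1\ge t-HR\ge1$. Time $s-1$ is inactive but meets the first condition in (15), so $d_{\mathcal S}(x^{s-1},y)<\varepsilon$. One iteration changes $\Phi$ by $O(1)$. Thus (3) and (18) give

$$c_0(R-1)\frac a2\le\Phi^t\le C_0A\varepsilon R+o(R).$$

This contradicts the choice of $\varepsilon$. ∎

### A.4 Proof of Theorem 4.2

Work on $\mathcal G_\delta$.

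**Step 1 (stability).** Let $y\in\mathcal N$ and $M\ge W$, and let $J=[s,s')\subseteq[t/2,t)$ have length at most $M$. We claim

$$\Psi^{s'}(y)+\sum_I\pi_I(y)D_I(J)\lesssim\Psi^s(y)+\Lambda M/W. \tag{19}$$

Put $H=\max_{s\le k\le s'}\Psi^k(y)$. The floor gives $\rho_I^k\gtrsim W$, so $d(x^k,y)\lesssim H/W$ and $\rho_I^{s'}-\rho_I^s\lesssim M/W$. Also $L_{s'}-L_s\lesssim M/W$. On every initial segment of $J$, (10) therefore gives

$$\mathrm{Err}\le C\Big(M/W+\sqrt{\Lambda(1+MH/W)}\Big)\le H/2+C'\Lambda M/W.$$

Applying (9) up to the maximizing time shows $H\le2\Psi^s(y)+2C'\Lambda M/W$. Applying it on all of $J$ then proves (19).

**Step 2 (part (a)).** We may assume $\omega\Lambda$ is below a small constant, since otherwise the bound is trivial. Set $M=\lceil t(\omega\Lambda)^{1/5}/\Lambda\rceil$. Then $W\le\omega t\le M\le t/(2\Lambda)$.

Lemma A.4 on $[t-M,t)$, followed by (19), gives $y\in\mathcal N$ with

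$$d(x^t,y)\lesssim\frac{\Psi^t(y)}W\lesssim\Big(\frac{\omega t}M\Big)^{1/4}+\frac{\Lambda M}t\lesssim(\omega\Lambda)^{1/5}.$$

Since $\mathrm{expl}(x^t)\lesssim|x^t-y|\lesssim\sqrt{d(x^t,y)}$, part (a) follows.

**Step 3 (setup for part (b)).** By compactness, $\pi_I(y)\ge\pi_0>0$ on $\mathcal N$. Define $\varphi_k=\min_{y\in\mathcal N}\Psi^k(y)$. Let $M=\lceil K\omega t\rceil$ and $J=[t-M,t)$, where $K$ is a large constant fixed in Step 5. Hidden constants until then do not depend on $K$.

Suppose $\omega\Lambda\le c_1$, with $c_1=c_1(K)$ small. Then $M\le t/2$ and $\Lambda\le1/\omega\le L$. By part (a) and (2), $\pi_I(x^k)\ge\pi_0/2$ on $[t/2,t]$.

By (8) with $h^k=1$, there is an integer $C_1$ such that any $C_1L$ consecutive iterations in $J$ contain at least $L$ touches of each $I$. They therefore contain a refresh of each $I$. With $e^k=\max_Ie_I^k$, (8) and (19) also give

$$X:=\sum_{k\in J}(e^k)^2\lesssim\varphi_{t-M}+\Lambda M/W. \tag{20}$$

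**Step 4 (dissipation controls energy).** Put $n=\lceil W\rceil\ge L$ and $J_k=[k-C_1n,k+n]$. The set $J'=\{k:J_k\subseteq J\}$ has at least $M/2$ elements when $K$ is large. For $k\in J'$, define

$$q_k=e^k+e^{k+n}+\frac WL\Big(\frac1n\sum_{l\in J_k}(e^l)^2\Big)^{1/2}.$$

Then $\sum_{k\in J'}q_k^2\lesssim(W/L)^2X$.

Every window open during $[k,k+n]$ began inside $J_k$. Hence $f_I^k\lesssim q_k^2$, and each anchor moves by at most $O(L^{-1}\sum_{l\in J_k}e^l)=O(q_k)$ during $[k,k+n]$. It follows that

$$\|x_I^{k+n}-x_I^k\|+\frac1n\sum_{l=k}^{k+n-1}\big(e^l+\|x_I^l-x_I^k\|\big)\lesssim q_k. \tag{21}$$

We have $\theta_I=\rho_Ix_I/\|x_I\|$, and the floor gives $\rho_I^{k+n}-\rho_I^k\lesssim1$. So for every $y_I$,

$$\sum_{l=k}^{k+n-1}\langle g_I^l,y_I\rangle\le\|\theta_I^{k+n}-\theta_I^k\|\lesssim Wq_k+1.$$

Each summand differs from $\langle\hat u_I^l,y_I-x_I^l\rangle$ by $O(e^l)$. Use (7), (21) and the Lipschitz continuity of $v_I$ to get

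$$\langle v_I(x^k),y_I-x_I^k\rangle\lesssim q_k+\sqrt{\Lambda/W}.$$

By (1), the same bound holds for $\mathrm{expl}(x^k)$. By (2), Lemma A.1 and full reach, it holds for $\max_I\|x_I^k-y_I\|$ for some $y\in\mathcal N$. Now (3) gives $\varphi_k\lesssim Wq_k^2+\Lambda$.

**Step 5 (recursion).** Averaging over $J'$, some $k\in J'$ satisfies

$$\varphi_k\lesssim\frac{W^3X}{L^2M}+\Lambda\lesssim\frac XK+\Lambda.$$

Apply (19) from $k$ to $t$ and substitute (20). Since $M/W\le2Kt^{1-2\beta}$,

$$\varphi_t\le\frac CK\varphi_{t-M}+CK\Lambda_tt^{1-2\beta}.$$

Fix a sufficiently large $K\ge2C$, and then fix $c_1$. If instead $\omega\Lambda>c_1$, we have directly $\varphi_t\lesssim\sqrt t\le\Lambda_tt^{1-2\beta}/c_1$. The function $\Lambda_tt^{1-2\beta}$ is nondecreasing, so strong induction gives $\varphi_t\lesssim\Lambda_tt^{1-2\beta}$ for all $t$. Finally,

$$\mathrm{expl}(x^t)^2\lesssim\varphi_t/\sqrt t\lesssim\omega_t\Lambda_t.\qquad∎$$

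**Remark A.5 (Fixed perturbation).** Suppose the executed strategy is $(1-\gamma)x_I+\gamma\mathbf 1/|A_I|$ for a fixed $\gamma\in(0,1)$. Evaluate reaches, values, sequence forms and $B$ at the executed profiles. The right side of (1) gains a factor $1-\gamma$, and the feasible sequence forms still form a polytope. All arguments above apply with changed constants, with $\mathrm{expl}$ and $\mathcal N$ referring to the perturbed game. Full reach is now automatic, and (S2) holds even if only the owner's traversal counts as a touch.

## B Proof of Theorem 5.1

Matching pennies has two information sets. Both have own reach one and are touched in every iteration. Let $y$ be the uniform equilibrium and $\Omega=\{x^k\to y\}$, which is the event $\{\mathrm{expl}(x^k)\to0\}$. Lemmas A.1 and A.2 hold for any nondecreasing window lengths. Steps 1–3 hold almost surely on $\Omega$, and $c,c'>0$ are deterministic constants.

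**Step 1 (noise adds energy).** At either information set, $g=h\,(x(2),-x(1))$, where $h=\tilde u(1)-\tilde u(2)$. If $x$ is interior and one coordinate is clipped, the next strategy is pure. On $\Omega$, clipping therefore occurs only finitely often.

Near $y$, the sampled opponent action gives $h$ a conditional variance bounded below. The strong law for bounded martingale differences yields $\sum_{k<T}\|g_I^k\|^2\ge cT$ for large $T$. Since $\|\theta+g\|^2=\rho^2+\|g\|^2$, it follows that $\rho_I^T\asymp\sqrt T$.

Rescaling cannot decrease $V$. After the last clipping, for $k<T$,

$$V_I^{k+1}\ge V_I^k+\frac{\|y_I\|\,\|g_I^k\|^2}{2G\sqrt T}-\langle g_I^k,y_I\rangle.$$

By (3), $V_I^T=o(\sqrt T)$. Summing gives

$$\sum_{k<T}\sum_I\langle g_I^k,y_I\rangle\ge2c'\sqrt T\qquad\text{for all large }T. \tag{22}$$

**Step 2 (the anchor lags too little).** For large $k$, the anchor $r_I^k$ averages iterates from $[k-2L_k,k)$. Thus $r^k\to y$ and $\mathbb E[g_I^k\mid\mathcal F_k]\to0$. Azuma's inequality and Borel–Cantelli give, uniformly for $l\in[k-2L_k,k)$,

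$$\Big\|\sum_{j=l}^{k-1}g_I^j\Big\|\le o(L_k)+O\big(\sqrt{L_k\log k}\big)=o(k^{1/4}).$$

Rescaling moves $\theta_I$ by at most $\sqrt k-\sqrt l=O(1)$ over this interval. Dividing by $\rho_I^k\asymp\sqrt k$ shows that $\|x_I^k-x_I^l\|=o(k^{-1/4})$. Hence $e_I^k=o(k^{-1/4})$ and $\sum_{k<T}(e_I^k)^2=o(\sqrt T)$.

**Step 3 (the penalty cannot compensate).** A refresh to the mean $\bar b$ lowers $Q_I$ by

$$\frac\mu2\sum_j\|b_j-\bar b\|^2\le\frac\mu2\sum_j\|b_j-r_I\|^2,$$

where $r_I$ is the old anchor. New padding only increases $Q_I$. The sum over $k<T$ of the last two terms in (6) is therefore at most

$$\mu\sum_{k<T}(e_I^k)^2+Q_I^T=o(\sqrt T).$$

Let $\xi^k=\sum_I\langle\hat u_I^k,y_I-x_I^k\rangle$. By (6) and (22),

$$\sum_{k<T}\xi^k\ge c'\sqrt T\qquad\text{for all large }T. \tag{23}$$

**Step 4 (neither can the martingale).** On the whole probability space, $\mathbb E[\xi^k\mid\mathcal F_k]=B(y,x^k)=0$ and $|\xi^k|\lesssim|x^k-y|$. For $\varepsilon>0$, the martingale

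$$N_T^\varepsilon=\sum_{k<T}\xi^k\,\mathbb 1\{|x^k-y|\le\varepsilon\}$$

has variance $O(\varepsilon^2T)$. On $\Omega$ it omits only finitely many terms of (23). Fatou's lemma and Chebyshev's inequality give

$$\Pr(\Omega)\le\liminf_{T\to\infty}\Pr\big(N_T^\varepsilon\ge c'\sqrt T/2\big)=O(\varepsilon^2).$$

Letting $\varepsilon\to0$ proves $\Pr(\Omega)=0$. ∎
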